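# A Dimension Threshold for Quantized Stabilization of Globally Lipschitz Systems under Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the packet size needed to stabilize a nonlinear plant under Denial-of-Service (DoS) can be bounded by its Lipschitz constant, as the packet size needed to estimate its state can. The plants are noise-free, globally Lipschitz in the state uniformly in the input, and globally stabilizable by smooth feedback. Packets are acknowledged, and the attack limits guarantee that a positive fraction of them is delivered. Stabilization means that trajectories are uniformly bounded and converge to the origin.

The answer depends on the dimension. For scalar plants, the standard Lipschitz bound for estimation also suffices for stabilization. For planar plants, twice that bound suffices, whatever the initial set, the burst parameters of the attack and the Lyapunov function. This is optimal for the class up to a factor of two and rounding. From dimension three on, no such bound exists: for any prescribed Lipschitz constant, the required packet size can exceed any prescribed increasing function of the length of a single DoS interval.

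## 1. Introduction

A feedback loop closed over a digital network has to work with packets of limited size, and an attacker may prevent some of them from arriving. De Persis and Tesi (2015) model such DoS attacks by bounding their frequency and duration. The model has two long-run parameters, which determine a guaranteed delivery ratio $\sigma$. It also has two burst parameters $\kappa,\eta$, which allow the attacker to exceed its averages temporarily. For linear plants, the packet size can be chosen without regard to the burst parameters or the size $X$ of the initial set (Wakaiki et al., 2017; Feng et al., 2018).

For nonlinear plants without attacks, the local data rate was found by Nair et al. (2004). Non-local results use input-to-state stability (ISS) with respect to measurement errors (Liberzon and Hespanha, 2005), integral ISS (De Persis, 2006), or a feedforward structure (De Persis, 2005). De Persis and Isidori (2004) require only stabilizability, but their packet size depends on the initial set and on a Lyapunov function. The practical stabilization entropy is bounded by the dimension times a Lipschitz constant (Colonius and Hamzi, 2021). That quantity is an asymptotic growth rate, however. It ignores any finite initial transfer of data, so it does not bound the packet size.

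Under DoS, Kato et al. (2020) give local results by linearization. Shi, Feng and Ishii (2021) treat general stabilizable plants, with $R$ bits per coordinate and sampling period $\Delta$. They impose two conditions. The first is
$$R>\frac{F\max\{\Delta,\ \kappa+\eta\Delta\}}{\sigma\ln 2},$$
where $F$ is a Lipschitz constant. It makes the estimate converge. The second keeps the state bounded in the meantime. It involves the gradient and decay rate of a Lyapunov function on a set that grows with $X$, $\kappa$ and $\eta$.

We ask whether a condition of the second kind is really needed. To isolate it, we take $F$ to be a global constant. Then every $R$ above
$$R_0:=\frac{F\Delta}{\sigma\ln 2} \tag{1}$$
gives exponential estimation, for all $X,\kappa,\eta$ and all inputs. This does not settle stabilization, because vanishing perturbations can drive a globally asymptotically stable system to infinity (Sontag and Krichman, 2003; Teel and Hespanha, 2004). Even in the plane, it may be impossible to make continuous static feedback robust to small sensor errors (Freeman, 1995).

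For globally Lipschitz, smoothly stabilizable plants of dimension $n$, we prove the following.

- If $n=1$, every $R>R_0$ suffices. This case is elementary.
- If $n=2$, every $R>2R_0$ suffices, with a new controller and no robustness assumption. No bound below $R_0$ is valid for the whole class.
- If $n\ge3$, the necessary packet size can grow arbitrarily fast with $\kappa$, with $F$ and $X$ fixed.

To our knowledge, the last two statements are new even in their attack-free form, where the question is whether one packet size serves all initial sets.

Section 2 sets up the problem, and Section 3 recalls the encoder. Section 4 treats $n\le2$, and Section 5 treats $n\ge3$. Section 6 gives a numerical example, and Section 7 concludes.

## 2. Problem formulation

### 2.1 Notation

We write $|\cdot|$ for the infinity norm and $\|\cdot\|$ for the Euclidean norm. The corresponding distances are $\operatorname{dist}_\infty$ and $\operatorname{dist}_2$. In the plane, $\mathbb D_\rho$ is the closed Euclidean disc of radius $\rho$ about the origin, and $C_\rho$ is its boundary circle.

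### 2.2 The plant

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^m,\quad |x(0)|\le X, \tag{2}$$
where $f$ is smooth, $0\in\mathcal U$, $f(0,0)=0$ and $X>0$. Inputs are measurable and locally bounded.

**Assumption 1.** There is a smooth $k:\mathbb R^n\to\mathcal U$ such that the origin is globally asymptotically stable for $\dot x=G(x):=f(x,k(x))$.

**Assumption 2.** There is $F>0$ such that $|f(x,u)-f(y,u)|\le F|x-y|$ for all $x,y\in\mathbb R^n$ and $u\in\mathcal U$.

By the converse Lyapunov theorem, there is a smooth, proper, positive definite $V$ with $\nabla V(x)\cdot G(x)\le-\alpha(|x|)$ for some $\alpha\in\mathcal K_\infty$.

### 2.3 The channel and the attack

At each instant $t_i=i\Delta$, $i\ge0$, the encoder sends $B$ bits. The packet is lost if $t_i$ lies in a DoS interval. Otherwise it is received and acknowledged at once. The DoS intervals are disjoint, and each is a single point or a half-open interval.

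**Assumption 3.** For all $0\le s\le t$, at most $\eta+(t-s)/\tau_D$ DoS intervals begin in $[s,t]$, and DoS occupies at most $\kappa+(t-s)/T$ time units of $[s,t]$. Moreover,
$$\sigma:=1-\frac1T-\frac{\Delta}{\tau_D}>0 .$$

A *scheme* consists of a causal encoder, which sees the exact state and the acknowledgments, and a causal controller, which sees the received packets and their times. It may be designed using $f$, $X$ and all the parameters above.

A scheme *stabilizes* the plant if the solutions are bounded uniformly over all admissible initial states and attacks, and each of them tends to zero. Lyapunov stability is not part of this definition. Let $B^*(X,\kappa,\eta)$ be the least $B$ for which a stabilizing scheme exists. It is finite by Theorem 1 of Shi et al. (2021). The question is whether it is bounded.

## 3. Quantized state estimation

We use the encoder of Shi et al. (2021), with the range equation running from time zero. Both ends of the channel keep an estimate $\bar x$ and a range $L$, with $\bar x(0^-)=0$ and $L(0^-)=2X$. Between receptions,
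$$\dot{\bar x}=f(\bar x,u),\qquad \dot L=FL. \tag{3}$$
At a reception, the cube with center $\bar x$ and edge $L$ is divided into $2^{nR}$ equal cubes. The packet, of $B=nR$ bits, names one that contains $x$. Then $\bar x$ moves to its center, and $L$ is divided by $2^R$.

The input will be a fixed function of the history of $\bar x$, so both ends can compute it.

**Lemma 1.** Let Assumptions 2 and 3 hold, and put
$$\omega=F\Big(\frac R{R_0}-1\Big),\qquad c=X\,2^{R(\kappa/\Delta+\eta)}.$$
For every input, $|x(t)-\bar x(t)|\le ce^{-\omega t}$, and
$$|\bar x(0)|\le c,\qquad |\bar x(t_i)-\bar x(t_i^-)|\le ce^{-\omega t_i}. \tag{4}$$

*Proof.* Gronwall's inequality and induction over the receptions give $|x-\bar x|\le L/2$. A jump at $t_i$ has size at most $L(t_i^-)/2$.

There are at least $t/\Delta$ attempts in $[0,t]$, and a DoS interval of length $s$ blocks at most $s/\Delta+1$ of them. Hence at least $(\sigma t-\kappa-\eta\Delta)/\Delta$ attempts succeed. It follows that $L(t)/2\le ce^{-\omega t}$. ∎

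The problem is now to control $\bar x$, which is known exactly but undergoes the jumps (4). It is enough to keep it bounded.

**Lemma 2.** Let Assumptions 1–3 hold, let $\omega>0$, and let $Q$ be compact. There is a time $t^*$ with the following property. If $\bar x(t^*)\in Q$ and $u=k(\bar x)$ from $t^*$ on, then $\bar x$ stays in a fixed compact set and tends to zero.

*Proof.* Let $l=\max_QV$. Let $M\ge1$ be a Lipschitz constant of $V$ on the unit neighborhood of $\{V\le l+1\}$. Choose $t^*$ with $\sum_{t_i>t^*}ce^{-\omega t_i}\le1/M$.

The function $V(\bar x)$ does not increase between jumps, and it changes by at most $Mce^{-\omega t_i}$ at $t_i$. So it stays at most $l+1$, it converges, and $\int_{t^*}^\infty\alpha(|\bar x|)\,dt<\infty$. Its limit is therefore zero. ∎

## 4. Stabilization in dimensions one and two

Until Theorem 1, we take $n=2$ and let Assumptions 1 and 2 hold.

The controller tries to keep $\bar x$ in a large disc. Where the nominal flow carries it out, the controller selects a nominal trajectory that encloses the exit, and treats this trajectory as a wall. In the plane it can prevent the distance to the wall from decaying faster than about $e^{-Ft}$. When $\omega>F$, the jumps are then too small to cross the wall.

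Two classical ideas enter: trapping regions bounded by trajectories, from Poincaré–Bendixson theory, and the use of the control belonging to a nearest point (Krasovskii and Subbotin, 1988; Clarke et al., 1997).

### 4.1 Walls

Call $p$ *outward* if $p\cdot G(p)>0$. Let $\mathcal O_\rho$ be the forward orbit of $\mathbb D_\rho$ under $G$. It is compact, since $\mathbb D_\rho$ is attracted uniformly to the origin. The function $V$ shows that there are no periodic orbits and that every nonzero backward orbit is unbounded.

**Lemma 3.** Let $I$ be a proper closed arc of $C_\rho$ consisting of outward points. There is an arc $\gamma$ of a $G$-trajectory, with both ends in $C_\rho\setminus I$ and all other points outside $\mathbb D_\rho$, such that the following holds. If $D$ is the interior of the Jordan curve formed by $\gamma$ and the chord joining its ends, then $S=\mathbb D_\rho\cup D$ satisfies
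$$S\subseteq\mathcal O_\rho,\qquad \partial S\subseteq\gamma\cup(C_\rho\setminus I). \tag{5}$$

*Proof.* Write $\mathcal O=\mathcal O_\rho$. We use two facts.

- An outward point of $C_\rho$ is a forward image of an interior point of $\mathbb D_\rho$. It therefore lies in $\operatorname{int}\mathcal O$.
- In a flow box disjoint from $\mathbb D_\rho$, the set $\mathcal O$ is a union of flow lines. Hence so is $\partial\mathcal O$.

Move radially outward from a point $b\in I$, and let $z$ be the first point of $\partial\mathcal O$ that is met. Then $z\notin\mathbb D_\rho$. The trajectory of $z$ meets $\mathbb D_\rho$ in both time directions. Let $\gamma$ be its arc between the two nearest meeting times. The second fact gives $\gamma\subseteq\partial\mathcal O$. By the first fact, the ends of $\gamma$ are not in $I$.

The backward orbit of a point of $D\setminus\mathbb D_\rho$ is unbounded, so it meets $\gamma$ or the chord. In either case it reaches $\mathbb D_\rho$. Thus $S\subseteq\mathcal O$.

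The open segment from $b$ to $z$ lies in $(\operatorname{int}\mathcal O)\setminus\mathbb D_\rho$, so it misses the Jordan curve. The arc $\gamma$ cuts a small flow box at $z$ into two halves, one of which lies in $D$. Suppose the segment approached $z$ through the other half. The flow lines through the segment would then fill a one-sided neighborhood of $z$ in that half. Since $D\subseteq\mathcal O$, this would give $z\in\operatorname{int}\mathcal O$, which is false. Hence the segment lies in $D$.

Finally, take a thin outer collar of an arc slightly larger than $I$. It is connected, misses the Jordan curve and meets the segment, so it lies in $D$. Therefore $I\subseteq\operatorname{int}S$, which completes (5). ∎

Given such a wall and $\delta>0$, define
$$h(x)=\min\{\delta,\operatorname{dist}_\infty(x,\gamma)\},$$
$$\Omega=\{x\in S:\ h(x)>0,\ \operatorname{dist}_2(x,C_\rho\setminus I)\ge2\delta\}.$$
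For $x\in\Omega$, the open square of radius $h(x)$ about $x$ misses $\partial S$, by (5). Hence
$$x\in\Omega,\quad |y-x|<h(x)\quad\Longrightarrow\quad y\in S. \tag{6}$$
It also follows from (5) that $\Omega_d=\{x\in\Omega:h(x)\ge d\}$ is compact for each $d>0$.

The region $D$ may be very thin, so that several parts of the wall are close to $x$ at once. The next lemma handles this using the fact that $D$ lies on the same side of all of them.

**Lemma 4.** Let $\Lambda>F$ and $d>0$. There is $s_d>0$ such that, for every $x\in\Omega_d$ and $0<s\le s_d$, some piecewise constant input yields a solution $y(\cdot)$ from $x$ with
$$|y(t)-x|<d\quad(0\le t\le s),\qquad h(y(s))\ge e^{-\Lambda s}h(x).$$

*Proof.* We use inputs with values in the compact set $k(\gamma)$. The first property then holds for all small $s$, uniformly in $x$.

Suppose the second property cannot be achieved for a sequence $x_j\to x$ in $\Omega_d$ with durations $s_j\to0$. Then $\operatorname{dist}_\infty(x,\gamma)\le\delta$, since otherwise $h=\delta$ near $x$. Let $P$ be the compact set of points of $\gamma$ nearest to $x$ in the infinity norm. It contains neither end of $\gamma$, because $\sqrt2\,\delta<2\delta$.

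The unit normal of $\gamma$ pointing out of $D$ is $\nu(q)=JG(q)/\|G(q)\|$, where $J$ is one fixed rotation by $\pm\pi/2$. We claim that some $v\in\operatorname{conv}G(P)$ satisfies
$$\nu(q)\cdot v\le0\qquad\text{for all }q\in P. \tag{7}$$
If $0\in\operatorname{conv}G(P)$, take $v=0$. Otherwise $G(P)$ lies in an open half-plane bounded by a line through the origin. Take the vector of $G(P)$ with the least angle in that half-plane, measured in the direction of $J$. This proves the claim.

Write $v=\sum_a\lambda_aG(p_a)$ as a finite convex combination with $p_a\in P$. Starting from $x_j$, apply the values $k(p_a)$ in turn, for the times $\lambda_as_j$. The end point is
$$y_j=x_j+s_j(v+w)+o(s_j),$$
where
$$w=\sum_a\lambda_a\big(f(x,k(p_a))-f(p_a,k(p_a))\big),\qquad |w|\le Fh(x).$$
By supposition, there are $q_j\in\gamma$ with $|q_j-y_j|<e^{-\Lambda s_j}h(x_j)$. Along a subsequence, $q_j\to q\in P$. With $\mu=(\Lambda-F)h(x)/2>0$, we obtain
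$$|q_j-s_jv-x_j|\le h(x_j)-2\mu s_j+o(s_j).$$
By (6), the point $z_j=q_j+s_j(\mu\nu(q)-v)$ lies in $S$ for large $j$.

On the other hand, (7) gives $\nu(q)\cdot(\mu\nu(q)-v)\ge\mu$. Since $\gamma$ is $C^1$ near $q$, the point $z_j$ lies on the outer side of $\gamma$ for large $j$. It also lies outside $\mathbb D_\rho$, because $q$ does. Thus $z_j\notin S$, a contradiction. ∎

### 4.2 Fast motions

Each new wall will slightly enlarge the disc, so we must bound how often walls are chosen. Since $f(0,u)$ may be unbounded, this needs an argument.

Let $\mathcal A$ be the set of limits of $f(0,u_j)/\|f(0,u_j)\|$ along sequences with $\|f(0,u_j)\|\to\infty$. It is compact and possibly empty.

**Lemma 5.**

(a) If $0\notin\operatorname{conv}\mathcal A$, there are $\tau,C>0$ with the following property. For $r\ge1$, every solution arc of duration at most $\tau$ with both ends in $\mathbb D_{3r}$ has length at most $Cr$.

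(b) If $0\in\operatorname{conv}\mathcal A$, there are a unit vector $e$ and $C>0$ with the following property. For any $\lambda\in\mathbb R$, any state $x$ can be steered arbitrarily close to $x+\lambda e$, in arbitrarily short time, while staying within $C|\lambda|+1$ of $x$.

*Proof.* (a) Choose a linear form $\ell$ with $\ell\ge2$ on $\mathcal A$. By the definition of $\mathcal A$, the quantity $\|f(0,u)\|-\ell(f(0,u))$ is bounded above. Assumption 2 then gives
$$\|f(x,u)\|\le\ell(f(x,u))+C_1(1+\|x\|).$$
Integrating along the arc, we find that its length $\mathcal L$ satisfies
$$\mathcal L\le6\|\ell\|r+C_1\tau(1+3r+\mathcal L).$$
Take $\tau=1/(2C_1)$.

(b) Let $u_j$ define $a\in\mathcal A$, and let $\lambda>0$. Hold $u_j$ for the time $\lambda/\|f(0,u_j)\|$. By Assumption 2, the resulting path converges to the segment from $x$ to $x+\lambda a$.

Now write zero as a convex combination of elements of $\mathcal A$, and let $e$ be one with positive weight. Then $-e$ is a nonnegative combination of the others. Concatenating the motions above gives both signs of $\lambda$. ∎

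### 4.3 Keeping the estimate bounded

**Proposition 1.** Let $n=2$, $\omega>F$ and $c>0$, and let Assumptions 1 and 2 hold. There are a compact set $Q$ and a causal rule for choosing $u$ from the history of $\bar x$ such that $\bar x(t)\in Q$ for all $t\ge0$, for every sequence of jumps satisfying (4).

*Proof.* We follow the two cases of Lemma 5.

*Case a) $0\notin\operatorname{conv}\mathcal A$.* Fix $\Lambda$ with $F<\Lambda<\omega$, and put
$$\varepsilon_i=\varepsilon_0e^{-\omega t_i/2},\qquad \delta_i=\varepsilon_i^2r.$$
The number $\varepsilon_0\le1/8$ will be chosen below, independently of $r$. Given $\varepsilon_0$, take $r\ge\max\{1,\sqrt2c\}$ so large that
$$\sum_{j>i}e^{\Lambda(t_j-t_i)}ce^{-\omega t_j}\le\frac{\delta_i}5\qquad\text{for all }i\ge0. \tag{8}$$
This is possible because both sides are constant multiples of $e^{-\omega t_i}$.

The controller performs a sequence of *moves*. If a move ends at a sampling instant, the next one starts after the jump. Consider a move starting at time $t\in[t_i,t_{i+1})$ from $a=\bar x(t)$, and write $\varepsilon=\varepsilon_i$ and $\delta=\delta_i$. There are three types.

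**Type 1: $\|a\|\le r$.** Apply $u=0$ until $\|\bar x-a\|=\varepsilon r$ or until $t_{i+1}$, whichever comes first. The move ends in $\mathbb D_{2r}$.

**Type 2: $\|a\|>r$, and some point $p$ with $\|p-a\|\le4\varepsilon r$ is not outward.** Apply the constant input $k(p)$, with the same stopping rule.

Let $s$ be the duration and $b$ the end point. By Assumption 2, $b-a=sG(p)+E$ with $\|E\|\le8F\varepsilon rs$. Since $p\cdot G(p)\le0$,
$$
\begin{aligned}
\|b\|^2-\|a\|^2&=2p\cdot(b-a)+2(a-p)\cdot(b-a)+\|b-a\|^2\\
&\le2\|p\|\,\|E\|+9\varepsilon^2r^2 .
\end{aligned}
$$
If $\|b\|>\|a\|$, then $\|a\|+\|b\|\ge\max\{\|p\|,2r\}$. So in all cases
$$\|b\|-\|a\|\le(16F\varepsilon s+5\varepsilon^2)\,r. \tag{9}$$

**Type 3: all other cases.** Put $\rho=\|a\|+\delta$ and
$$I=\{p\in C_\rho:\ \|p-a\|\le4\varepsilon r\}.$$
This is a nonempty proper closed arc of outward points. Let $\gamma,S,h,\Omega$ be as in Section 4.1. Then $a\in\Omega$ and $h(a)\ge\delta/\sqrt2$.

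Apply successive steps from Lemma 4, arranged so that each sampling instant ends a step. Stop when $\bar x\notin\Omega$ at the end of a step or just after a jump. The move may last forever.

The function $h$ is 1-Lipschitz in the infinity norm. Induction and (8) therefore give, after each step and each jump of the move,
$$e^{\Lambda(t'-t)}h(\bar x(t'))\ \ge\ \frac{\delta}{\sqrt2}-\sum_{t<t_j\le t'}e^{\Lambda(t_j-t)}ce^{-\omega t_j}\ \ge\ \frac\delta2 ,$$
where $t'$ is the current time. The same estimate shows that each jump is smaller than the value of $h$ just before it. By (6), $\bar x$ stays in $S\subseteq\mathcal O_\rho$. Moreover, $h$ is bounded below at these times on each sampling interval, so finitely many steps cover that interval.

If the move stops, then $\bar x$ is within $2\delta$ of $C_\rho\setminus I$. Its end point $b$ thus satisfies
$$\|b\|-\|a\|\le3\varepsilon^2r,\qquad \|b-a\|\ge\varepsilon r. \tag{10}$$

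We now show that all moves start in $\mathbb D_{3r}$. The first one does. Suppose this holds for an initial string of moves. In the following count, $C$ denotes constants that depend only on $f$, $\mathcal U$, $F$, $\Delta$ and $\omega$.

Divide $[t_i,t_{i+1})$ into $\lceil\Delta/\tau\rceil$ pieces of length at most $\tau$. Between the first and last starts of the string in one piece, there is no jump. The path between them has length at most $Cr$, by Lemma 5(a), and each move completed along it has length at least $\varepsilon_ir$. Hence at most $C/\varepsilon_i$ moves of the string start in $[t_i,t_{i+1})$. Those of Type 2 have total duration at most $\Delta$.

By (9) and (10), these moves together raise $\max\{\|\bar x\|,2r\}$ by at most $C\varepsilon_ir$. By (8), all jumps between moves add at most $\delta_0$ in total. So the next move starts at radius at most
$$2r+\delta_0+C\sum_i\varepsilon_ir\le(2+C\varepsilon_0)\,r.$$
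Choosing $\varepsilon_0\le1/C$ closes the induction.

The count also shows that moves do not accumulate in finite time. Thus $\bar x(t)\in\mathcal O_{4r}$ for all $t\ge0$.

*Case b) $0\in\operatorname{conv}\mathcal A$.* Take $e$ from Lemma 5(b) and a unit vector $e^\perp$ orthogonal to it. Call $x\cdot e^\perp$ the *height* of $x$. Let $y$ be the height of $\bar x(t_i)$.

Suppose $y>0$; the case $y<0$ is symmetric. Let $z$ be the last point of height $y$ on the $G$-trajectory from $ye^\perp$. Consider the following ideal motion on $[t_i,t_{i+1})$. Translate along $e$ to $z$, and then follow $G$. If the height reaches zero, translate along $e$ to the origin and apply $u=0$. When $y=0$, only this last part is used.

Apart from its translations, the motion stays in $\mathcal O_{|y|}$, at heights of absolute value at most $|y|$. By Lemma 5(b) and continuous dependence, an actual input reproduces it to within $2^{-i}$ outside the short translation phases. Consequently the heights at all sampling instants are bounded in absolute value by
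$$Y=2+\sqrt2\,c\sum_{i\ge0}e^{-\omega t_i}.$$
Each $\bar x(t_i)$ is then within $1+\sqrt2c$ of $\mathcal O_Y$. The translations are therefore uniformly bounded, and by Lemma 5(b) so is the whole path. ∎

We can now state the first main result.

**Theorem 1.** Let Assumptions 1–3 hold, and let $R$ be an integer. Suppose that either

(i) $n=1$ and $R>\dfrac{F\Delta}{\sigma\ln2}$, or

(ii) $n=2$ and $R>\dfrac{2F\Delta}{\sigma\ln2}$.

Then $B^*(X,\kappa,\eta)\le nR$ for all $X$, $\kappa$ and $\eta$.

*Proof.* (i) Here $\omega>0$. Apply $u=k(\bar x)$ throughout. Since $xG(x)\le0$, the quantity $|\bar x|$ does not increase between jumps. It is therefore bounded by $c\sum_ie^{-\omega t_i}$, and Lemmas 2 and 1 give the claim.

(ii) Here $\omega>F$. Use the rule of Proposition 1 until the time $t^*$ that Lemma 2 assigns to its set $Q$. Then apply $u=k(\bar x)$. The estimate is uniformly bounded and tends to zero. By Lemma 1, the same holds for the state. ∎

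The familiar linear volume argument shows how little room is left in these bounds.

**Proposition 2.** For $\dot x=Fx+u$ with $\mathcal U=\mathbb R^n$, and for all sufficiently large $\kappa$ and $\eta$, one has $B^*(X,\kappa,\eta)\ge nR_0$.

*Proof.* Put $a=\tau_D/(T\Delta)$ and $b=\sigma\tau_D/\Delta$, so that $a+1+b=\tau_D/\Delta$. Let $a_j=\lfloor(j+1)a\rfloor-\lfloor ja\rfloor$, and define $b_j$ likewise.

Let the $j$th DoS interval, $j\ge0$, start at a sampling instant and have length $(a_j+2^{-j-1})\Delta$. It blocks $a_j+1$ packets. Let it be followed by $b_j$ successful transmissions. This attack satisfies Assumption 3 for large $\kappa,\eta$, and it delivers $\sigma t/\Delta+O(1)$ packets by time $t$.

For a given input, the initial states that lie in a fixed bounded set at time $t$ have volume $O(e^{-nFt})$. Covering the initial cube therefore requires $B\sigma\ln2/\Delta\ge nF$. ∎

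**Remark 1.** For the plants of Theorem 1, both the burst term and the Lyapunov condition of Shi et al. (2021) disappear from the packet size. In the plane, the burst parameters enter the controller only through $c$, and $V$ enters only through the switching time $t^*$. The price is a more complicated controller and a possibly large transient.

## 5. Unbounded packet size in dimension three

In three dimensions, the nominal flow can run in the same direction along both faces of a thin trapping region. This is the situation that (7) rules out in the plane. We exploit it with a plant in which an unstable variable must be aimed at zero before a long period without control authority. Each miss makes the next such period much longer.

### 5.1 The plant

The state is $(\xi,y)\in\mathbb R^2\times\mathbb R$. In this section, $(r,\theta)$ are the polar coordinates of $\xi$. Fix two smooth functions with values in $[0,1]$:

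- a $2\pi$-periodic function $b$ that equals $1$ on $[-\frac38,-\frac18]$ and vanishes outside $(-\frac12,0)$ modulo $2\pi$;
- a nondecreasing function $\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

Given numbers $g_1=1$ and $0<g_{j+1}\le g_j/2$, let $g(r)=1$ for $r\le1$, and
$$g(r)=g_j+(g_{j+1}-g_j)\,\zeta(r-j+1),\qquad j\le r\le j+1.$$
Define the angular speed and the control authority by
$$w=1-b(-\theta)\big(1-g(r)\big),\qquad \beta=1-\zeta(r)\big(1-b(\theta)\big).$$
The plant, with $u\in\mathbb R$, is
$$\dot\theta=w,\qquad \dot r=-w\tanh r\,\cos y,\qquad \dot y=\sin y+40\beta\tanh u. \tag{11}$$
With $J$ the rotation by $\pi/2$, its first two equations read
$$\dot\xi=w\Big(J\xi-\frac{\tanh r}{r}\,\xi\cos y\Big).$$

The plant is smooth, because $w=\beta=1$ for $r\le1$. Since $|g'(r)|\le C2^{-r}$, the product $r\|\nabla w\|$ is bounded. Thus Assumption 2 holds with a constant $F_0$ that does not depend on the sequence $(g_j)$.

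We will use the bounds $g(r)\le w\le1$, $|dr/d\theta|\le1$ and $|\dot y|\le41$. They imply that $\theta\to\infty$ whenever $\xi(0)\ne0$. Also, $w=1$ outside the *slow sector* $0\le\theta\le\frac12$ modulo $2\pi$.

**Lemma 6.** For every choice of $(g_j)$, system (11) satisfies Assumption 1.

*Proof.* Choose a smooth nondecreasing $K$, constant on $(-\infty,1]$, such that
$$K(r)\ge\exp\big(2\pi/g(r+8)\big).$$
Let $u=-K(r)y$. The linearization at the origin is Hurwitz. Whenever $r\le1$ holds from some time on, we have $\beta=1$ and $y\to0$, because $40\tanh(K|y|)>|\sin y|$ for $y\neq0$. It remains to show that $r\to0$ when $\xi(0)\ne0$.

By symmetry, assume $y\ge0$. Then $\dot y\le\sin y\le y$. In particular, $y$ never crosses a multiple of $\pi$ upward.

Call a crossing of the sector $-\frac38\le\theta\le-\frac18$ modulo $2\pi$ a *pass*. A pass lasts $1/4$, and $\beta=1$ during it. Let $r_*$ be the radius at its end. During the pass,
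$$\dot y\le1-40\tanh1<-29\qquad\text{whenever } y\ge1/K(r_*-1).$$
So the pass either lowers $y$ by more than $7$ or ends with
$$y\le1/K(r_*-1). \tag{12}$$
Since $y$ gains at most $\pi$ between passes, some pass ends with (12).

The following full turn lasts at most $2\pi/g(r_*+7)$. By the choice of $K$, we have $y\le1$ throughout that turn. The next pass cannot lower $y$ by $7$, so it again ends with (12). Hence $y\le1$ from then on. This gives $dr/d\theta\le-\frac12\tanh r$, and so $r\to0$. ∎

### 5.2 Limited information

**Lemma 7.** For every function $N:\mathbb Z_{\ge0}\to[1,\infty)$, the sequence $(g_j)$ can be chosen so that the following holds. Suppose a family of inputs has at most $N(t)$ distinct restrictions to $[0,t]$, for each integer $t\ge0$. Then there is an initial state with $|x(0)|\le6$ whose solution of (11) is unbounded under every input in the family.

*Proof.* Choose a nondecreasing $\Psi:[0,\infty)\to[0,\infty)$ so large that the sets
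$$Z_t=\{r\le6+t,\ \ |y|\le1+41t,\ \ \operatorname{dist}(y,2\pi\mathbb Z)\le e^{-\Psi(t)}\}$$
satisfy
$$\sum_{t=0}^\infty N(t)\,e^{3F_0t}\operatorname{vol}Z_t<1 .$$
This choice does not involve $(g_j)$. Now define $g_{j+1}\le g_j/2$ recursively so that
$$\frac1{4g_{j+1}}\ge\Psi\Big(\frac{7j}{g_j}+2\Big)+5. \tag{13}$$

The set $\{5\le r\le6,\ -\frac12\le\theta\le0,\ |y|\le1\}$ has volume $11/2$. Under a fixed input, the backward flow over time $t$ multiplies volumes by at most $e^{3F_0t}$. Hence some initial state in this set avoids $Z_t$ at time $t$, for every integer $t$ and every input in the family. The first two inequalities defining $Z_t$ hold automatically, so its solutions satisfy
$$\operatorname{dist}(y(t),2\pi\mathbb Z)>e^{-\Psi(t)},\qquad t=0,1,2,\dots \tag{14}$$

Fix one of these solutions. Let $s_l$ be the time at which $\theta=2\pi l$, and put $r_l=r(s_l)$. Then $s_0\le\frac12$ and $r_0\ge\frac92$. We prove by induction that
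$$r_{l+1}\ge r_l+3 .$$

Assume this for all smaller indices, and put $j=\lceil r_l-\frac52\rceil$. Then $j\ge\max\{2,l\}$ and $j+1<r_l-\frac12$. In all earlier slow sectors we had $r\le r_l-\frac52\le j$. Each earlier turn therefore lasted at most $7/g_j$, and
$$t:=\lceil s_l\rceil\le\frac{7j}{g_j}+2 .$$

In the slow sector entered at $s_l$, we have $r>j+1\ge3$. Thus $\beta=0$ there, and $w\le g_{j+1}$ over an angle of $1/4$. By (13), the crossing lasts at least $\Psi(t)+5$.

Under $\dot y=\sin y$, the quantity $|\tan(y/2)|$ grows exponentially at unit rate, unless it is already infinite. By (14), it is at least $e^{-\Psi(t)}/2$ at time $t$. So it is at least $e^4/2$ at the end of the sector, which gives $\cos y\le-0.9$.

The inequality $\cos y\le-0.9$ persists while $\beta=0$, and it makes $r$ increase. It therefore holds until $\theta=2\pi(l+1)-\frac12$. Over this angle of $2\pi-1>5$, we have $dr/d\theta\ge0.9\tanh3>0.8$, so $r$ gains more than $4$. It loses at most $1$ in the rest of the turn. This completes the induction. ∎

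The second main result follows.

**Theorem 2.** Let $n\ge3$, $F>0$ and $X>0$. Fix $\Delta,T,\tau_D$ with $\sigma>0$, and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. There is a single-input plant of dimension $n$, satisfying Assumptions 1 and 2 with constant $F$, such that
$$B^*(X,\kappa,\eta)>\psi(\kappa)\qquad\text{for all }\kappa\ge0,\ \eta\ge1.$$
In fact, every scheme with $B\le\psi(\kappa)$ has an unbounded solution under the single DoS interval $\{0\}\cup[0,\kappa)$. Moreover, even without attacks, no single packet size suffices for all sizes of the initial set.

*Proof.* By enlarging $\psi$, we may assume it is unbounded. The stated attack is admissible. Under it, the controller receives nothing before time $\kappa$. If $B\le\psi(\kappa)$, it therefore produces at most
$$2^{\psi(t)(t/\Delta+1)}$$
distinct inputs on $[0,t]$. This bound does not involve $\kappa$.

Rescale the state of (11) by $X/6$, and multiply its vector field by $F/F_0$. Apply Lemma 7, with $N$ given by the bound above in the rescaled time. The initial state it provides has an unbounded solution under every input the scheme can produce, including the input produced for that state. Assumption 1 holds by Lemma 6. For $n>3$, append coordinates $\dot z=-Fz$, started at zero.

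Finally, suppose one packet size $B$ sufficed for every initial cube without attacks. Choose $\kappa$ with $\psi(\kappa)\ge B$. Apply zero input until the first sampling instant after $\kappa$. At that instant $|x|\le Xe^{F(\kappa+\Delta)}$, and we start the attack-free scheme for this cube. All solutions are then bounded under the stated attack, a contradiction. ∎

**Remark 2.** Take $F<\sigma\ln2/\Delta$ in Theorem 2. By Lemma 1, one bit per coordinate reconstructs the state exponentially fast under every admissible attack, whatever $\kappa$ is. Yet stabilization needs more than $\psi(\kappa)$ bits. The first condition of Shi et al. (2021) grows only linearly in $\kappa$. So for $n\ge3$ their second condition cannot be dropped, however the encoder and controller are redesigned.

## 6. Numerical example

Take $\Delta=0.1$ and $\sigma=0.41$, as in the example of Shi et al. (2021). If $F\le1.4$, then $2R_0<0.99$. By Theorem 1, two-bit packets stabilize every planar plant satisfying Assumptions 1 and 2 with this $F$, for all $X,\kappa,\eta$. By Theorem 2, no packet size does so in dimension three.

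Their own plant is $\dot x=x^2-x^3+u$ with $k(x)=-5x/4$. It is not globally Lipschitz. However, Lemma 1 and Theorem 1(i) use only an upper bound on $\partial f/\partial x$ in the scalar case, and here $2x-3x^2\le1/3$. Taking $F=1/3$ in (3) gives $R_0<0.12$. One bit therefore suffices for all $X,\kappa,\eta$, compared with the 16 bits obtained there from the general bound.

## 7. Conclusions

For globally Lipschitz, smoothly stabilizable plants, the Lipschitz constant, the sampling period and the delivery ratio bound the stabilizing packet size exactly when the dimension is at most two. In higher dimensions, one DoS burst can make stabilization arbitrarily more expensive than estimation.

In the plane, the worst-case number of bits per coordinate lies between $R_0$ and $\lfloor2R_0\rfloor+1$. We have not determined whether the factor two is necessary. The planar proof also uses the flow of a smooth feedback, and we do not know whether asymptotic controllability alone would suffice.
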